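\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Oracle Recovery for Minimum-Volume\\ Optimal Transport Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
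Optimal transport (OT) ranks turn multivariate residuals into a conformal prediction set whose shape depends on the transport cost. \citet{zhang2026} learn a Mahalanobis cost that minimizes the volume of this set, and prove that the learned set recovers its population oracle. Their proof imports a convergence rate for empirical transport maps and assumes that the population map is Lipschitz in both the score and the metric. We give a short proof that needs neither the rate nor these assumptions. Its core is a deterministic inequality for a finite assignment, obtained by summing a tangent-plane bound over one permutation. The only outside results used are Brenier's theorem, which defines the oracle, and the law of large numbers. The proof also covers unbounded residuals with a finite second moment.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given calibration data $\{(X_i,Y_i)\}_{i=1}^n$ and a test covariate $X_{n+1}$, conformal prediction returns a set that contains the response $Y_{n+1}$ with probability at least $1-\alpha$ \citep{vovk2005}. When the response lies in $\R^d$, one must first decide how to order the residuals. Optimal transport (OT) does this by sending each residual to a point of a reference distribution, called its rank, and comparing the norms of the ranks \citep{chernozhukov2017,hallin2021}.

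Minimum-volume OT conformal prediction (MV-OTCP), due to \citet{zhang2026}, computes the ranks under the cost $c_M(s,u)=(s-u)^\top M(s-u)$. The matrix $M$ is estimated from $N$ further observations so as to make the prediction set small. Their main result, Theorem~3.3 of that paper, compares the learned set $\widehat\gC^{\rm MV}$ with the population set $\gC_\star^{\rm MV}$ of the best metric $M^\star$:
\begin{equation}
\label{eq:main}
\sP\{Y_{n+1}\in\gC_\star^{\rm MV}(X_{n+1})\,\triangle\,\widehat\gC^{\rm MV}(X_{n+1})\}\longrightarrow0
\qquad\text{as }N,n\to\infty.
\end{equation}

The original proof, the only one we know of, passes through the population transport map at the estimated metric $\widehat M$. It compares the empirical ranks with this map by applying Corollary~2.3 of \citet{deb2021} uniformly over all metrics. That corollary rests on Kantorovich duality, a stability estimate for barycentric projections, and entropy bounds for classes of convex functions. A separate Lipschitz assumption then carries the map from $\widehat M$ to $M^\star$.

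We compare the empirical ranks with the oracle ranks directly. As unordered collections, both are samples from the reference distribution, so some permutation nearly carries one onto the other. This permutation supplies a competitor to the optimal assignment. Since the competitor cannot have a lower cost, convexity forces the permutation to move the oracle ranks very little on average. The paper makes two contributions:
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item We turn this observation into a deterministic inequality (Lemma~\ref{lem:assignment}) and deduce \eqref{eq:main} from it. The inequality treats the sampling error and the metric error together. The argument uses no duality, chaining, concentration inequality, or compactness of transport plans.
\item We obtain \eqref{eq:main} under fewer hypotheses. We drop both Lipschitz conditions on the transport map, compactness of the score support, convexity of the reference support, and the derivative condition on the law of the reference radius.
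\end{itemize}
The whole proof of \eqref{eq:main}, including consistency of $\widehat M$, is in Appendices~\ref{app:assignment}--\ref{app:oracle}. For completeness, we also give brief proofs of the companion results on uniform deviation and conditional coverage.

\section{Related work}
\label{sec:related}

Three lines of work bear on the result and its proof.

\textbf{OT-based conformal prediction.}
\citet{thurin2025} and \citet{klein2025} use OT ranks in split conformal prediction, and \citet{ndiaye2025} develops the full-conformal assignment studied here. The learned metric, its oracle and the statement \eqref{eq:main} belong to \citet{zhang2026}. We also keep three elementary devices from their proofs: the substitution $s\mapsto Ms$, the reduction to a finite net of metrics, and the separate treatment of radii near the cutoff.

\textbf{Consistency of empirical ranks.}
For the Euclidean cost, \citet[Theorem~2.1]{debsen2023} prove convergence of empirical ranks assuming only that the data have a density. \citet{segers2022} gives a general theory based on graphical convergence. The classical qualitative argument extracts a weak limit of optimal plans, shows that the limit is cyclically monotone and hence optimal, and identifies it by uniqueness. It allows the cost to vary \citep[Theorem~5.20]{villani2009}. That \eqref{eq:main} holds without smoothness is therefore to be expected. Our contribution is a finite computation that makes this machinery unnecessary.

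\textbf{Quantitative stability of transport.}
\citet{gigli2011} and \citet{li2021} bound the distance to a Lipschitz Brenier map by the excess transport cost. \citet{merigot2026}, \citet{cazelles2026} and \citet{ford2026} replace regularity of the map by quantitative conditions on the source measure. Our two-point bound \eqref{eq:twopoint} is a variant of \citet[Lemma~2.4]{ford2026} and is proved with the same shifted test point. We sum it over a permutation, as in the proof that gradients of convex functions are cyclically monotone \citep{rockafellar1966}, so no conjugate potential or gluing of plans is needed. Comparing samples cell by cell is also classical \citep{dudley1969}, as is the consistency argument for $\widehat M$ \citep[Theorems~5.7 and~19.4]{vaart1998}.

\section{Oracle recovery for minimum-volume OTCP}
\label{sec:global}

\subsection{Recap of the population problem}

Fix $\alpha\in(0,1)$ and a pretrained predictor $\widehat\mu$. Let $\gP$ be the law of the score $Y-\widehat\mu(X)\in\R^d$, and let $\gQ$ be a reference law with density $f_Q$. For $U\sim\gQ$, write $F_Q$ for the distribution function of $\|U\|$ and put $q_\star=F_Q^{-1}(1-\alpha)$. Spheres are $\gQ$-null, so $F_Q$ is continuous and $F_Q(q_\star)=1-\alpha$. The candidate metrics form the set $\gM_0$ of symmetric matrices with determinant one and eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. For $M\in\gM_0$, let $T_M$ minimize $\int c_M\{s,T(s)\}\,d\gP(s)$ subject to $T_\#\gP=\gQ$.

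We use one result from transport theory \citep[see also][Theorem~2.12]{villani2003}.

\medskip
\noindent\textbf{Brenier's theorem} \citep{brenier1991}.
\emph{Let $\nu$ and $\gQ$ be probability laws on $\R^d$ with finite second moments, with $\nu$ absolutely continuous. Among maps with $T_\#\nu=\gQ$, the integral $\int\|z-T(z)\|^2d\nu(z)$ has a $\nu$-a.e.\ unique minimizer. It equals $\nabla\varphi$ for a lower semicontinuous convex function $\varphi:\R^d\to\R\cup\{\infty\}$ that is differentiable $\nu$-a.e.}
\medskip

The costs $c_M(s,u)$ and $\|Ms-u\|^2$ differ by a function of $s$ plus a function of $u$, so they have the same optimal maps. Taking $\nu=M_\#\gP$ therefore gives
\begin{equation}
\label{eq:brenier}
T_M(s)=\nabla\varphi_M(Ms)\qquad\text{for $\gP$-a.e.\ }s,
\end{equation}
with $\varphi_M$ convex, whenever $\gP$ and $\gQ$ have densities and finite second moments.

The population prediction set is $\gC_M(x)=\{y:\|T_M\{y-\widehat\mu(x)\}\|\le q_\star\}$. Let $\gJ(M)$ be its volume, let $M^\star$ minimize $\gJ$ over $\gM_0$, and call $\gC^{\rm MV}_\star=\gC_{M^\star}$ the oracle. To set up metric learning, \citet{zhang2026} take the inverse $G_M$ of $T_M$ to be differentiable, so that the substitution $s=G_M(u)$ writes the volume as a mean:
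\[
\gJ(M)=\E\,\zeta_M(U),\qquad
\zeta_M(u)=\one\{\|u\|\le q_\star\}\,|\det\nabla G_M(u)|/f_Q(u).
\]
We keep this setup. The particular form of $\zeta_M$ plays no role below.

\subsection{Metric estimation and conformal calibration}

The estimator $\widehat M$ minimizes over $\gM_0$ a fitted criterion $\widehat\gJ$, built from $N$ observations and i.i.d.\ draws $U_1',\ldots,U_N'\sim\gQ$. This criterion approximates $\gJ_N(M)=N^{-1}\sum_{j=1}^N\zeta_M(U_j')$.

Put $m=n+1$ and $k=\lceil m(1-\alpha)\rceil$. Draw $U_1,\ldots,U_m$ i.i.d.\ from $\gQ$, and let $\widehat q$ be the $k$th smallest of their norms. The pairs $(X_i,Y_i)$, $i\le m$, are i.i.d.\ and independent of $(\widehat M,U_1,\ldots,U_m)$. For a trial response $y$, set $S_i^y=Y_i-\widehat\mu(X_i)$ for $i\le n$ and $S_m^y=y-\widehat\mu(X_m)$. Let the permutation $\widehat\sigma^y$ minimize $\sum_{i=1}^m c_{\widehat M}(S_i^y,U_{\sigma(i)})$. Ties are broken equivariantly: relabeling the scores does not change the reference point that each receives. The learned set is
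\[
\widehat\gC^{\rm MV}(X_m)=\{y:\|U_{\widehat\sigma^y(m)}\|\le\widehat q\,\}.
\]

\subsection{A deterministic assignment inequality}

Fix $r>0$. For a convex function $\varphi:\R^d\to\R\cup\{\infty\}$ that is differentiable at $z$, and for $t>0$, define
\[
\omega_t(z)=\min\Bigl\{2r,\ \sup_{\|h\|=t}\frac{\varphi(z+h)-\varphi(z)-h^\top\nabla\varphi(z)}{t}\Bigr\}.
\]
Then $0\le\omega_t(z)\le2r$, and $\omega_t(z)\to0$ as $t\downarrow0$ by the definition of differentiability.

\begin{lemma}[Assignment inequality]
\label{lem:assignment}
Let $M,M'\in\gM_0$, let $\varphi$ be convex and differentiable at $Ms_1,\ldots,Ms_m$, and put $w_i=\nabla\varphi(Ms_i)$. Suppose that $s_i\mapsto v_i$ is a $c_{M'}$-optimal assignment between $s_1,\ldots,s_m$ and $v_1,\ldots,v_m$, and that $\|v_i\|,\|w_i\|\le r$ for all $i$. Define $b,\rho\ge0$ by
\[
b^2=\frac1m\sum_{i=1}^m\|s_i\|^2,\qquad
\rho^2=\min_{\pi}\frac1m\sum_{i=1}^m\|v_i-w_{\pi(i)}\|^2,
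\]
where $\pi$ ranges over permutations. Then, for every $t>0$,
\[
\frac1m\sum_{i=1}^m\|v_i-w_i\|
\le\rho+\frac1m\sum_{i=1}^m\omega_t(Ms_i)
+\frac{2b}{t}\bigl(\overline\lambda\rho+r\|M'-M\|_F\bigr).
\]
\end{lemma}

The quantity $\rho$ compares the two collections of ranks with their labels removed. Lemma~\ref{lem:assignment} shows that if they are close in this sense, and the metrics are close, then they are also close with their labels kept. No population map for $M'$ appears.

\subsection{Theoretical results}

\begin{assumption}
\label{ass:metric}
(i) For some constants $B,L\in(0,\infty)$, we have $\sup_{M\in\gM_0}|\zeta_M(U)|\le B$ almost surely, and the oscillation
\[
H_{M,\epsilon}(u)=\sup\{|\zeta_{M'}(u)-\zeta_M(u)|:M'\in\gM_0,\ \|M'-M\|_F\le\epsilon\}
\]
satisfies $\E H_{M,\epsilon}(U)\le L\epsilon$ for all $M\in\gM_0$ and $\epsilon>0$.
(ii) The fitting error $\mathcal E_N=\sup_{\gM_0}|\widehat\gJ-\gJ_N|$ tends to zero in probability.
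(iii) For each $\epsilon>0$, the infimum of $\gJ$ over $\{M\in\gM_0:\|M-M^\star\|_F\ge\epsilon\}$ exceeds $\gJ(M^\star)$.
\end{assumption}

This is Assumption~3.1 of \citet{zhang2026}. For \eqref{eq:main} we need only the following consequence.

\begin{theorem}[Metric consistency]
\label{thm:metric}
Under Assumption~\ref{ass:metric}, $\E\|\widehat M-M^\star\|_F^2\to0$ as $N\to\infty$.
\end{theorem}

\begin{assumption}
\label{ass:laws}
The law $\gP$ has a density and a finite second moment. The law $\gQ$ has a density and is supported in a ball $\{u:\|u\|\le r\}$.
\end{assumption}

This follows from Assumption~3.2 of \citet{zhang2026}, which requires both laws to have densities and compact supports. None of the other conditions in that assumption is used.

\begin{theorem}[Oracle recovery for MV-OTCP]
\label{thm:oracle}
Suppose Assumption~\ref{ass:laws} holds and $\E\|\widehat M-M^\star\|_F^2\to0$. Then \eqref{eq:main} holds as $\min\{N,n\}\to\infty$. In particular, it holds under Assumptions~\ref{ass:metric} and~\ref{ass:laws}.
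\end{theorem}

Theorem~\ref{thm:oracle} contains \citet[Theorem~3.3]{zhang2026}. It holds in every fixed dimension and places no restriction on the relative growth of $N$ and $n$.

\begin{remark}[Finite-sample statements]
\label{rem:finite}
The same steps give Theorems~3.1 and~3.2 of \citet{zhang2026}; see Appendix~\ref{app:finite}. If the pairs $(X_i,Y_i)$, $i\le m$, are merely exchangeable, then $\widehat\gC^{\rm MV}$ has coverage at least $1-\alpha$. Under Assumption~\ref{ass:metric}(i), for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\gM_0}|\widehat\gJ-\gJ|\le\mathcal E_N+6B\sqrt{\Lambda/N},
\qquad
\Lambda=d^2\log\{e+2\sqrt d\,\overline\lambda LN/B\}+\log(2/\delta).
\]
\end{remark}

\section{Oracle recovery for individualized OTCP}
\label{sec:local}

\citet{zhang2026} also let the metric depend on the covariate. At a fixed $x$, the law $\gP$ is replaced by the conditional score law, which yields an oracle metric $M_x^\star$ and an oracle map $T_x^\star$. Theorem~\ref{thm:metric} applies unchanged to the local volume criterion. The oracle radius $R^\star(x,y)=\|T^\star_x\{y-\widehat\mu(x)\}\|$ has distribution function $F_Q$ conditionally on $X=x$.

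Let $\widehat R_N$ be an estimate of $R^\star$, measurable with respect to a $\sigma$-algebra $\gH_N$ that is independent of the i.i.d.\ calibration and test pairs. Let $\widetilde q$ be the $k$th smallest of $\widehat R_N(X_1,Y_1),\ldots,\widehat R_N(X_n,Y_n),\infty$, and define
\[
\widehat\gC^{\rm IMV}(x)=\{y:\widehat R_N(x,y)\le\widetilde q\,\},\qquad
\gC_\star^{\rm IMV}(x)=\{y:R^\star(x,y)\le q_\star\}.
\]

\begin{assumption}
\label{ass:radius}
There is a set $\mathcal X_0$ with $\sP(X\in\mathcal X_0)=1$ such that, for every $x\in\mathcal X_0$, the error $\mathcal E_N^{\rm rad}(x)=\E[\,|\widehat R_N(x,Y)-R^\star(x,Y)|\mid X=x,\gH_N]$ tends to zero in probability.
\end{assumption}

In \citet[Theorem~4.3]{zhang2026}, $\mathcal X_0$ is the interior of the covariate space, which their proof treats as having full probability. They also require an integrable envelope for $\mathcal E_N^{\rm rad}$, which can be omitted.

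\begin{theorem}[Conditional oracle recovery]
\label{thm:local}
Suppose Assumption~\ref{ass:radius} holds and $F_Q$ is strictly increasing at $q_\star$. Then, for every $x\in\mathcal X_0$, as $\min\{N,n\}\to\infty$,
\[
\sP\{Y_{n+1}\in\gC_\star^{\rm IMV}(x)\,\triangle\,\widehat\gC^{\rm IMV}(x)\mid X_{n+1}=x\}\longrightarrow0,
\]
and the conditional coverage of $\widehat\gC^{\rm IMV}(x)$ tends to $1-\alpha$.
\end{theorem}

Here convergence of the radii is a hypothesis, so no transport argument is involved. The proof in Appendix~\ref{app:local} is a condensed form of the original quantile argument.

\section{Discussion}
\label{sec:discussion}

Oracle recovery for MV-OTCP comes down to three facts: the estimated metric is consistent, two samples from one law can be matched closely, and the oracle potential is convex and almost everywhere differentiable. Lemma~\ref{lem:assignment} joins them in a single inequality. Like the original statement, Theorem~\ref{thm:oracle} asserts no rate. A rate would require quantitative control of $\omega_t$, of $F_Q$ near $q_\star$, and of $\widehat M-M^\star$. Assumption~\ref{ass:metric}(ii) remains a high-level condition on the fitting procedure, as it is in \citet{zhang2026}.

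\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:assignment}}
\label{app:assignment}

\begin{proof}
\textbf{Step 1: Compare two gradients.}
Let $w=\nabla\varphi(z)$ and $w'=\nabla\varphi(z')$ have norm at most $r$. We claim that
\begin{equation}
\label{eq:twopoint}
\|w'-w\|\le\omega_t(z)+\frac{\varphi(z)-\varphi(z')+(z'-z)^\top w'}{t}.
\end{equation}
The fraction is nonnegative by convexity, which settles the case $\omega_t(z)=2r$. Otherwise choose $h$ with $\|h\|=t$ and $h^\top(w'-w)=t\|w'-w\|$. Convexity and the definition of $\omega_t$ give
\[
\varphi(z')+(z+h-z')^\top w'\le\varphi(z+h)\le\varphi(z)+h^\top w+t\,\omega_t(z),
\]
which rearranges to \eqref{eq:twopoint}.

\textbf{Step 2: Sum over the permutation.}
Let $\pi$ attain $\rho$. Average \eqref{eq:twopoint} over $i$, with $z=Ms_i$ and $z'=Ms_{\pi(i)}$. The values of $\varphi$ cancel, leaving
\begin{equation}
\label{eq:summed}
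\frac1m\sum_i\|w_{\pi(i)}-w_i\|
\le\frac1m\sum_i\omega_t(Ms_i)+\frac1{tm}\sum_i(s_{\pi(i)}-s_i)^\top Mw_{\pi(i)}.
\end{equation}
Reassigning each $v_i$ from $s_i$ to $s_{\pi(i)}$ cannot lower the total $c_{M'}$-cost. Only the cross terms of that cost change, so $\sum_i(s_{\pi(i)}-s_i)^\top M'v_i\le0$. Subtracting this sum and applying Cauchy--Schwarz,
\begin{align*}
\frac1m\sum_i(s_{\pi(i)}-s_i)^\top Mw_{\pi(i)}
&\le\frac1m\sum_i(s_{\pi(i)}-s_i)^\top\{M(w_{\pi(i)}-v_i)+(M-M')v_i\}\\
&\le2b\bigl(\overline\lambda\rho+r\|M'-M\|_F\bigr).
\end{align*}
Insert this in \eqref{eq:summed}. Since $m^{-1}\sum_i\|v_i-w_{\pi(i)}\|\le\rho$, the triangle inequality gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}
\label{app:metric}

\begin{proof}
Fix $\epsilon>0$ and a finite $\epsilon$-net $M_1,\ldots,M_K\in\gM_0$ of the bounded set $\gM_0$. Let $\gF$ consist of the integrable functions $\zeta_{M_j}$ and $H_{M_j,\epsilon}$, $j\le K$. Every $\zeta_M$ lies between $\zeta_{M_j}-H_{M_j,\epsilon}$ and $\zeta_{M_j}+H_{M_j,\epsilon}$ for some $j$. Hence Assumption~\ref{ass:metric}(i) gives
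\begin{equation}
\label{eq:net}
\Delta_N:=\sup_{\gM_0}|\widehat\gJ-\gJ|
\le\mathcal E_N+2L\epsilon+2\max_{f\in\gF}\Bigl|\frac1N\sum_{i=1}^Nf(U_i')-\E f(U)\Bigr|.
\end{equation}
The first and last terms vanish in probability, by part~(ii) and the law of large numbers. As $\epsilon$ is arbitrary, so does $\Delta_N$. Since $\widehat M$ minimizes $\widehat\gJ$, we have $\gJ(\widehat M)\le\gJ(M^\star)+2\Delta_N$, and part~(iii) yields $\widehat M\to M^\star$ in probability. Convergence in mean square follows because $\gM_0$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

\begin{proof}
Take $y=Y_m$. For $i\le m$, write the score, the empirical rank and the oracle rank as
\[
S_i=Y_i-\widehat\mu(X_i),\qquad V_i=U_{\widehat\sigma^{y}(i)},\qquad W_i=T_{M^\star}(S_i)=\nabla\varphi(M^\star S_i),
\]
where $\varphi=\varphi_{M^\star}$ comes from \eqref{eq:brenier}. The learned set contains $Y_m$ exactly when $\|V_m\|\le\widehat q$, and the oracle contains it exactly when $\|W_m\|\le q_\star$. By equivariance, the pairs $(V_i,W_i)$ are exchangeable given $(\widehat M,U_1,\ldots,U_m)$. Lemma~\ref{lem:assignment} applies almost surely to $(S_i,V_i,W_i)_{i\le m}$, with $M=M^\star$ and $M'=\widehat M$.

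\textbf{Step 1: Match the unlabeled ranks.}
The $W_i$ are i.i.d.\ from $\gQ$, and the $V_i$ are a rearrangement of the $U_i$. Partition the ball of radius $r$ into $\ell$ Borel cells of diameter at most $\epsilon$. Let $a_j$ and $a_j'$ be the proportions of the $V_i$ and of the $W_i$ in cell $j$. These have the same mean and variance at most $1/(4m)$, so $\E|a_j-a_j'|\le m^{-1/2}$. Pair the two samples within each cell for as long as possible, and pair the rest arbitrarily. The rest form a proportion at most $\sum_j|a_j-a_j'|$, and therefore
\[
\E\rho^2\le\epsilon^2+4r^2\ell\,m^{-1/2}.
\]
Letting $m\to\infty$ and then $\epsilon\downarrow0$ gives $\E\rho^2\to0$.

\textbf{Step 2: Restore the labels.}
Take expectations in Lemma~\ref{lem:assignment}. Exchangeability and Cauchy--Schwarz give
\[
\E\|V_m-W_m\|\le\E\rho+\E\,\omega_t(M^\star S_1)
+\frac2t\Bigl\{\E\|S_1\|^2\cdot\E\bigl(\overline\lambda\rho+r\|\widehat M-M^\star\|_F\bigr)^2\Bigr\}^{1/2}.
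\]
For fixed $t$, the first and third terms vanish as $\min\{N,n\}\to\infty$. The second does not depend on $N$ or $n$, and tends to zero as $t\downarrow0$ by bounded convergence. Thus $\E\|V_m-W_m\|\to0$.

\textbf{Step 3: Apply the cutoff.}
For real random variables $A,A'$, a number $q$ and any $\eta>0$,
\begin{equation}
\label{eq:threshold}
\sP\bigl(\one\{A\le q\}\ne\one\{A'\le q\}\bigr)\le\sP(|A-q|\le\eta)+\sP(|A-A'|>\eta),
\end{equation}
because disagreement places $q$ between $A$ and $A'$. Take $A=\|W_m\|$, $A'=\|V_m\|$ and $q=q_\star$. The variable $A$ has the fixed continuous distribution function $F_Q$. Using Step~2 and then letting $\eta\downarrow0$, we see that the events $\{\|W_m\|\le q_\star\}$ and $\{\|V_m\|\le q_\star\}$ differ with probability tending to zero.

It remains to replace $q_\star$ by $\widehat q$ in the second event. The index sets $\{i:\|V_i\|\le\widehat q\,\}$ and $\{i:\|V_i\|\le q_\star\}$ are nested. The first has $k$ elements, since the norms of the $U_i$ are almost surely distinct. The second has $D\sim\operatorname{Binomial}(m,1-\alpha)$ elements. By exchangeability, the index $m$ lies in exactly one of the two sets with probability
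\[
\frac{\E|D-k|}{m}\le\frac1{2\sqrt m}+\frac1m\longrightarrow0.
\]
This proves \eqref{eq:main}. The last assertion follows from Theorem~\ref{thm:metric}.
\end{proof}

\subsection{Proof of Remark~\ref{rem:finite}}
\label{app:finite}

\begin{proof}
The ranks $V_i$ are conditionally exchangeable, as above, and at least $k$ of them have norm at most $\widehat q$. Hence $\sP(\|V_m\|\le\widehat q)\ge k/m\ge1-\alpha$.

For the deviation bound, take $\epsilon=B/(LN)$ in \eqref{eq:net}, and let the net be a maximal $\epsilon$-separated subset of $\gM_0$. Since $\|M\|_F\le\sqrt d\,\overline\lambda$ on $\gM_0$, comparing volumes in $\R^{d\times d}$ gives $K\le(1+2\sqrt d\,\overline\lambda/\epsilon)^{d^2}$. Thus $\log(4K/\delta)\le\Lambda+\log2\le2\Lambda$. Each $f\in\gF$ takes values in an interval of length $2B$. By Hoeffding's inequality and a union bound, the maximum in \eqref{eq:net} exceeds $2B\sqrt{\Lambda/N}$ with probability at most $4Ke^{-2\Lambda}\le\delta$. Finally, $2L\epsilon=2B/N\le2B\sqrt{\Lambda/N}$.
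\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\begin{proof}
\textbf{Step 1: Locate the cutoff.}
For $x\in\mathcal X_0$ and $\eta>0$, Markov's inequality given $\gH_N$ shows that
\begin{equation}
\label{eq:radius}
\sP\{|\widehat R_N(x,Y)-R^\star(x,Y)|>\eta\mid X=x\}\le\E\min\{1,\mathcal E_N^{\rm rad}(x)/\eta\}\longrightarrow0.
\end{equation}
By bounded convergence, the unconditional probability also tends to zero. Let $\widehat F$ and $F^\star$ be the empirical distribution functions of the $n$ fitted and oracle calibration radii. For each $q$, inequality \eqref{eq:threshold} gives $\E|\widehat F(q)-F^\star(q)|\to0$, so $\widehat F(q)\to F_Q(q)$ in probability by the law of large numbers. Now $\widetilde q\le q$ exactly when $\widehat F(q)\ge k/n$, and $k/n\to1-\alpha$. Since $F_Q(q)-(1-\alpha)$ has the sign of $q-q_\star$, we conclude that $\widetilde q\to q_\star$ in probability.

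\textbf{Step 2: Condition on the test covariate.}
Conditioning on $X_m=x$ does not change the law of $\widetilde q$. Under this conditioning, apply \eqref{eq:threshold} with $q=q_\star$, $A=R^\star(x,Y_m)$ and $A'=\widehat R_N(x,Y_m)-\widetilde q+q_\star$. The variable $A$ has distribution function $F_Q$, and $A-A'\to0$ in probability by \eqref{eq:radius} and Step~1. This proves the first claim. The second follows because the oracle has conditional coverage $F_Q(q_\star)=1-\alpha$.
\end{proof}

\end{document}
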